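# SION'S MINIMAX THEOREM ON COMPLETE AND ON COUNTABLY DETERMINED SETS, WITH AN APPLICATION TO ROBUST TESTS

Claude

*Autonomous unpublished manuscript*

**For semicontinuous quasi-concave-convex payoffs, the compactness in the theorems of Sion and Hartung is replaced by closedness under epi-limits if one strategy set is convexly complete, and by a condition on sequences if one strategy set is countably determined. Both conditions are necessary and sufficient for the minimax equality with the maximum attained.**

**I. Introduction.** Hartung [11] extended Sion's minimax theorem [14] by showing that a saddle point exists if one section $f(\cdot,y_1)$ has compact upper level sets and one section $f(x_1,\cdot)$ has compact lower level sets. For the equality of the two values, one such section is enough (Brézis, Nirenberg and Stampacchia [3]). The test point may be enlarged to a compact convex set (Ha [8]), and compactness may be weakened to convex compactness (Žitković [17], for concave-convex payoffs). For bounded convexlike payoffs, Bachir [2] characterizes the equality by a condition on the pointwise limits of all nets of strategies. In [2], as earlier in Wald [16], sequences suffice under separability in the *uniform* distance between payoffs.

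We weaken these requirements in two ways. First let $Y$, or a suitable level set in $Y$, be convexly complete. This covers compact convex sets, closed or open convex subsets of Fréchet spaces, and the probability measures on a Polish space. Then the maximizer need not be able to match the pointwise limits of his payoffs. He has only to match their epi-limits, which are smaller (Theorem 1). It follows that Hartung's test point can be replaced by its neighbourhoods, which need not be relatively compact. This corollary contains both Hartung's theorem and the Krein–Šmulian theorem.

Next let $Y$, or a suitable level set, be countably determined, for instance separable metrizable or $K$-analytic. Then pointwise limits of sequences suffice, without any equicontinuity (Theorem 2). This determines all pairs of convex sets, one of them countably determined, on which Sion's equality always holds.

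In both theorems necessity is immediate, and the content is sufficiency. We close with an application to testing and with examples showing that the hypotheses on $Y$ cannot be omitted.

**II. A minimax theorem for complete sets.** Throughout, $X$ and $Y$ are nonempty convex subsets of real Hausdorff topological vector spaces. We call $f:X\times Y\to\mathbf R$ a *Sion function* if it is upper semicontinuous and quasi-concave in $x$, and lower semicontinuous and quasi-convex in $y$. Put

$$\psi(x)=\inf_{y\in Y}f(x,y),\qquad \varphi(y)=\sup_{x\in X}f(x,y),\qquad v_*=\sup\psi,\qquad v^*=\inf\varphi,$$

and, for $S\subset Y$,

$$v(S)=\sup_{x\in X}\inf_{y\in S}f(x,y).$$

We use Sion's theorem in this form [14, Corollary 3.3]: *if $f$ is a Sion function and $X$ or $Y$ is compact, then $v_*=v^*$.* Our aim is

$$\max_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y).\tag{1}$$

This is trivial if $v^*=-\infty$, so nothing is lost by fixing a real number $a<v^*$ below.

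DEFINITION 1. A nonempty set $Z\subset Y$ is *essential* if

$$Z=\{y\in Y\mid f(x,y)\le c\ \text{ for all }x\in P\}$$

for some nonempty compact convex $P\subset X$ and some $c$ with $v^*\le c\le+\infty$.

Essential sets are convex, and $Y$ itself is essential.

LEMMA 1. *Let $f$ be a Sion function.*

(a) *$v(K)\ge v^*$ for every nonempty compact convex $K\subset Y$.*

(b) *If $Z$ is essential and $x\in X$, there is an $x'\in X$ with $\psi(x')\ge\min\{v^*,\inf_{y\in Z}f(x,y)\}$.*

*Proof.* Part (a) is Sion's theorem on $X\times K$. For (b), let $m$ be the minimum on the right and let $T$ be the compact convex set $\operatorname{conv}(P\cup\{x\})$. Then $\sup_T f(\cdot,y)\ge m$ for every $y\in Y$: use $x$ if $y\in Z$, and a point of $P$ otherwise. Sion's theorem on $T\times Y$ gives $\sup_T\psi\ge m$. The supremum is attained because $\psi$ is upper semicontinuous. ∎

If $Z$ is compact, Lemma 1 already gives $v_*=v^*$. This is the mechanism of the classical coercivity theorems. We now treat noncompact $Z$. Open sets, closures and neighbourhoods are taken relative to $Z$.

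DEFINITION 2. A convex set $Z$ is *convexly complete* if it has covers $\mathcal U_1,\mathcal U_2,\dots$ by open convex sets, each cover directed upward by inclusion, such that for every choice of $U_n\in\mathcal U_n$:

(i) $K=\bigcap_n\operatorname{cl}U_n$ is compact;

(ii) every open set containing $K$ contains $U_1\cap\dots\cap U_n$ for some $n$.

This is a convex form of the covering characterization of Čech completeness [6, §3.9].

LEMMA 2. *The following sets are convexly complete:*

(a) *compact convex sets;*

(b) *closed convex subsets of Fréchet (complete metrizable locally convex) spaces;*

(c) *the set $\mathcal P(S)$ of Borel probability measures on a Polish space $S$, with the weak topology;*

(d) *the sets $\{z\in Z\mid h(z)<r\}$, with $Z$ as in* (b) *or* (c) *and $h$ continuous and convex on $Z$. These include the open convex subsets of Fréchet spaces.*

*Proof.* For (a) take $\mathcal U_n=\{Z\}$. In the other cases the set is metrizable. It is then enough to show that every sequence with $z_n\in\operatorname{cl}U_1\cap\dots\cap\operatorname{cl}U_n$ has a cluster point in the set. Indeed, such a point lies in $K$, and (i) and (ii) follow.

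(b) Let $(V_n)$ be a basis of open convex symmetric neighbourhoods of $0$. Let $\mathcal U_n$ consist of the sets $(\operatorname{conv}F+V_n)\cap Z$ with $F\subset Z$ finite. For each $n$, the terms $z_k$ with $k\ge n$ lie in one set $\operatorname{conv}F_n+2V_n$. So the sequence is totally bounded and has a convergent subsequence.

(c) Fix a complete metric $\rho$ on $S$. Let $\mathcal U_n$ consist of the sets

$$\{\mu\mid \mu\{s\mid\rho(s,F)<1/n\}>1-1/n\},\qquad F\subset S\text{ finite}.$$

For each $n$, a single finite union of closed balls of radius $1/n$ has mass at least $1-1/n$ under all $z_k$ with $k\ge n$. After adding finitely many balls, this holds for all $k$. So the sequence is tight, and Prokhorov's theorem applies.

(d) Use the sets $U\cap\{h<t\}$ with $U\in\mathcal U_n$ and $t<r$. The sequence has a cluster point $z\in Z$, and $h(z)\le t_1<r$, where $t_1$ is the level of the first chosen set. For open convex sets, take for $h$ a translated Minkowski functional. ∎

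For a net $(x_i)$ in $X$, the *lower epi-limit* of the payoffs on $Z$ is

$$e(y)=\sup_V\ \liminf_i\ \inf_{z\in V}f(x_i,z),$$

where $V$ runs through the neighbourhoods of $y$. Always $e(y)\le\liminf_i f(x_i,y)$.

THEOREM 1. *Let $f$ be a Sion function and $Z$ a convexly complete essential set. Fix $y_1\in Z$ and a real $a<v^*$.*

(a) *We have $v_*\ge a$ if and only if the following holds.*

> $(\mathrm L_a)$ *If $(W_i)$ is an upward directed family of open convex subsets of $Z$, with $y_1\in W_i$ and $v(W_i)\ge a$ for all $i$, then $v(\bigcup_iW_i)\ge a$.*

(b) *Equation* (1) *holds if and only if the following holds.*

> $(\mathrm E)$ *If $V$ is a neighbourhood of $y_1$ and $(x_i)$ is a net with $f(x_i,\cdot)\ge a$ on $V$ for all $i$, then some $x\in X$ satisfies $f(x,y)\ge\min\{v^*,e(y)\}$ for all $y\in Z$.*

*If $Z$ is separable and metrizable, it suffices to consider increasing sequences in $(\mathrm L_a)$ and sequences in $(\mathrm E)$.*

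Step (i) below adapts to convex sets and game values the argument behind the Banach–Dieudonné theorem and the consonance theorem of Dolecki, Greco and Lechicki [5]. In convex duality, completeness was exploited through the Banach–Dieudonné theorem by Attouch and Brezis [1].

*Proof.* Necessity in (a) follows from $v(S)\ge v_*$ for all $S\subset Y$. For necessity in (b), take for $x$ a maximizer in (1).

(i) Assume $(\mathrm L_a)$, and suppose that $v(Z)<a$. We choose $U_n\in\mathcal U_n$ so that the open convex sets $G_0=Z$ and $G_n=U_1\cap\dots\cap U_n$ satisfy

$$y_1\in G_n,\qquad v(G_n)<a.\tag{2}$$

Given $G_{n-1}$, the sets $G_{n-1}\cap U$ with $y_1\in U\in\mathcal U_n$ form a directed family with union $G_{n-1}$. By $(\mathrm L_a)$ one of them has $v<a$, and we take it as $G_n$. If $Z$ is separable and metrizable, $G_{n-1}$ is Lindelöf. The family then contains an increasing sequence with the same union, so sequences suffice.

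The set $K=\bigcap_n\operatorname{cl}U_n$ is compact and convex and contains $y_1$. By Lemma 1(a), some $x$ has $f(x,\cdot)>a$ on $K$. The open set $\{y\in Z\mid f(x,y)>a\}$ therefore contains some $G_n$. Thus $v(G_n)\ge a$, contrary to (2).

Hence $v(Z)\ge a$, and Lemma 1(b) gives $v_*\ge a$. This proves (a).

(ii) Assume (E), and let $a<t<v^*$. We verify $(\mathrm L_t)$. Let $(W_i)$ be a family as in that condition, indexed by inclusion. Passing to a cofinal subfamily, we may assume that all its members contain one member $V$.

For $a\le s<t$, choose $x_i$ with $f(x_i,\cdot)\ge s$ on $W_i$. If $y\in W_j$, then $W_j$ is a neighbourhood of $y$ on which $f(x_i,\cdot)\ge s$ for all $i\ge j$. So $e\ge s$ on $\bigcup_iW_i$, and (E) yields $v(\bigcup_iW_i)\ge s$. Letting $s\uparrow t$ proves $(\mathrm L_t)$. By (a), $v_*\ge t$, and therefore $v_*=v^*$.

(iii) Choose $x_n$ with $a\le\psi(x_n)\to v^*$. For this sequence $e\ge v^*$ on $Z$. By (E), some $x$ has $f(x,\cdot)\ge v^*$ on $Z$, and Lemma 1(b) gives (1).

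In the separable metrizable case, step (ii) is needed only for increasing sequences $(W_n)$, so (E) is used only for sequences. ∎

A convex set is *convexly compact* [17] if every family of relatively closed convex subsets with the finite intersection property has a common point. Compact convex sets have this property.

COROLLARY 1. *Let $f,Z,y_1,a$ be as in Theorem 1. Suppose that for each neighbourhood $V$ of $y_1$ the set*

$$X_V=\{x\in X\mid f(x,y)\ge a\text{ for all }y\in V\}$$

*is convexly compact. Then* (1) *holds. If in addition the sets $\{\varphi\le t\}$, $t\in\mathbf R$, are compact, then $f$ has a saddle point.*

*Proof.* For a net $(x_i)$ in $X_V$, take $x\in\bigcap_j\operatorname{cl}\operatorname{conv}\{x_i\mid i\ge j\}$, with closures in $X_V$. The upper level sets of $f(\cdot,y)$ are closed and convex, so

$$f(x,y)\ge\liminf_i f(x_i,y)\qquad(y\in Y).\tag{3}$$

Thus (E) holds. Hence $v^*=\psi(x_0)$ for some $x_0$, and $v^*$ is finite. Under the additional hypothesis $\varphi$ attains its minimum at some $y_0$. Then $f(x,y_0)\le v^*\le f(x_0,y)$ for all $x$ and $y$. ∎

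REMARK 1. Corollary 1 contains Theorem 1 of [11]. Under Hartung's hypotheses $c=\varphi(y_1)$ is finite, and $Z=\{y\mid f(x_1,y)\le c\}$ is a compact essential set containing $y_1$. Each $X_V$ is a closed subset of the compact set $\{x\mid f(x,y_1)\ge a\}$. Finally $\varphi\ge f(x_1,\cdot)$, so $\varphi$ has compact lower level sets and $v^*>-\infty$.

REMARK 2. Corollary 1 also contains the Krein–Šmulian theorem. Let $Y$ be a Banach space. Let $X\subset Y^*$ be a nonempty convex set, with the weak\* topology, that meets every closed ball in a compact set, and suppose $0\notin X$. Take $f(x,y)=\langle x,y\rangle$, $Z=Y$ and $y_1=0$.

For every real $a$, the sets $X_V$ are bounded and closed in $X$, hence compact. Since $\psi\equiv-\infty$, the corollary rules out $v^*>-\infty$. So $\sup_X\langle\cdot,y\rangle<0$ for some $y$, and $0$ is not in the weak\* closure of $X$. By translation, every convex set that meets the closed balls in weak\* compact sets is weak\* closed.

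**III. A minimax theorem for countably determined sets.** We now drop completeness.

DEFINITION 3. (a) $Z$ is *countably determined*, or a Lindelöf $\Sigma$-space, if there are a countable family $\mathcal N$ of subsets of $Z$ and compact sets $K_z\subset Z$ with $z\in K_z$ $(z\in Z)$ such that, whenever $O$ is open and $K_z\subset O$, some $N\in\mathcal N$ satisfies $K_z\subset N\subset O$.

(b) A convex set is *countably convexly compact* if every decreasing sequence of nonempty relatively closed convex subsets has a common point.

Separable metrizable, $\sigma$-compact and $K$-analytic spaces are countably determined. All finite powers of a countably determined space are Lindelöf. For these facts see [15]. Every countably compact convex set is countably convexly compact.

THEOREM 2. *Let $f$ be a Sion function and $Z$ a countably determined essential set. Fix $y_1\in Z$ and a real $a<v^*$. Then* (1) *holds if and only if the following holds.*

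> $(\mathrm W)$ *For every sequence $(x_n)$ with $f(x_n,y_1)\ge a$ for all $n$, some $x\in X$ satisfies $f(x,y)\ge\min\{v^*,\liminf_nf(x_n,y)\}$ for all $y\in Z$.*

*In particular,* (1) *holds if $\{x\mid f(x,y_1)\ge a\}$ is countably convexly compact.*

Condition (W) is a truncated form of Wald's weak compactness [16]. For families of *continuous* functions, the passage from countable compactness to compactness goes back to Grothendieck [7], and on countably determined spaces to Orihuela [13]. Here the functions are only semicontinuous, and their limits are only majorized.

*Proof.* Necessity is clear. The last assertion follows from the first by the argument for (3). So assume (W). For $S\subset Z$ and real $t<v^*$ write

$$[S,t]=\{x\in X\mid f(x,y)\ge t\text{ for all }y\in S\}.$$

(i) *A countable family of sets $[S,t]$ has a common point if it has the finite intersection property and one member lies in $[\{y_1\},a]$.* To see this, list the family with that member first, choose $x_n$ in the first $n$ members, and apply (W).

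(ii) Fix $a\le q<b<v^*$. For each nonempty finite $F\subset Z$, Lemma 1(a) gives an $x$ with $f(x,\cdot)>b$ on $F$. Since $Z$ is regular, $F$ has a closed neighbourhood $H_F$ with $[H_F,b]\ne\emptyset$.

For each $k$, the sets $(\operatorname{int}H_F)^k$ cover the Lindelöf space $Z^k$. So there is a countable family $\mathcal H$ of sets $H_F$ such that every finite subset of $Z$ lies in a member of $\mathcal H$. Put

$$L_z=K_z\cap\bigcap\{H\in\mathcal H\mid z\in H\}.$$

Then $z\in L_z$, and any finitely many sets $L_z$ lie in one member of $\mathcal H$. Hence

$$\mathcal A=\{[L_z,b]\mid z\in Z\}$$

has the finite intersection property.

Let $\mathcal N'$ be the countable family of intersections of a member of $\mathcal N$ with finitely many members of $\mathcal H$. We claim that

$$L_z\subset O,\ O\text{ open}\quad\Longrightarrow\quad L_z\subset N'\subset O\ \text{ for some }N'\in\mathcal N'.\tag{4}$$

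Indeed, the compact set $K_z\setminus O$ misses some finite intersection $H$ of members of $\mathcal H$ that contain $z$. Choose $N\in\mathcal N$ with $K_z\subset N\subset O\cup(Z\setminus H)$, and take $N'=N\cap H$.

(iii) Choose a maximal $\mathcal M\subset\mathcal N'$ for which

$$\mathcal B=\mathcal A\cup\{[N,q]\mid N\in\mathcal M\}$$

has the finite intersection property. For each $N\in\mathcal N'\setminus\mathcal M$, fix a finite subfamily of $\mathcal B$ whose intersection misses $[N,q]$. Let $\mathcal B_0$ consist of the members of these subfamilies, the sets $[N,q]$ with $N\in\mathcal M$, and the set $[L_{y_1},b]$. Then $\mathcal B_0$ is a countable subfamily of $\mathcal B$.

Let $z\in Z$. By (i) there is an $x\in[L_z,b]\cap\bigcap\mathcal B_0$. The open set $\{y\in Z\mid f(x,y)>q\}$ contains $L_z$. By (4) it contains some $N\in\mathcal N'$ with $z\in N$. Thus $[N,q]$ meets $\bigcap\mathcal B_0$, which forces $N\in\mathcal M$.

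So $\mathcal M$ covers $Z$, and therefore $\emptyset\ne\bigcap\mathcal B_0\subset[Z,q]$.

(iv) Take $a\le q_n<v^*$ with $q_n\uparrow v^*$. The sets $[Z,q_n]$ decrease, and they are nonempty by (iii). By (i) they have a common point $x$. Then $f(x,\cdot)\ge v^*$ on $Z$, and Lemma 1(b) gives (1). ∎

COROLLARY 2. *Suppose that $X$ or $Y$ is countably determined. Then $v_*=v^*$ for every Sion function on $X\times Y$ if and only if $X$ or $Y$ is countably convexly compact.*

*Proof.* Exchanging the players and the sign of $f$ if necessary, we may assume that $Y$ is countably determined.

If $X$ is countably convexly compact, apply Theorem 2 with $Z=Y$. If $Y$ is countably convexly compact, then it is convexly compact, being Lindelöf. For $t>v_*$ the sets $\{y\mid f(x,y)\le t\}$, $x\in X$, have the finite intersection property, by Sion's theorem on polytopes in $X$. So they have a common point, and $v^*\le t$.

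For the converse we embed the classical game of naming the larger number. Let $X=X_0\supset X_1\supset\cdots$ and $Y=Y_0\supset Y_1\supset\cdots$ be nonempty closed convex sets, each sequence having empty intersection. Put

$$r(x)=\min\{n\mid x\notin X_n\},\qquad s(y)=\min\{n\mid y\notin Y_n\}.$$

Let $f(x,y)=1$ if $r(x)>s(y)$, and $f(x,y)=0$ otherwise. Then

$$\{x\mid f(x,y)=1\}=X_{s(y)},\qquad\{y\mid f(x,y)=0\}=Y_{r(x)-1}.$$

So $f$ is a Sion function with $v_*=0$ and $v^*=1$. ∎

**IV. An application to robust tests.** Without a dominating measure, the set of tests generally lacks the compactness that minimax arguments require. Larsson, Ruf and Ramdas [12] overcome this by passing to finitely additive measures. For lower semicontinuous tests and neighbourhood alternatives, Theorem 1 applies directly.

Let $S$ be a Polish space, $\Lambda\subset\mathcal P(S)$ an arbitrary null hypothesis, and $0\le\alpha\le1$. Let $X$ be the set of lower semicontinuous $g:S\to[0,1]$ with $\int g\,d\lambda\le\alpha$ for all $\lambda\in\Lambda$, under the supremum norm. Let $d$ be the bounded Lipschitz distance, which comes from a norm and metrizes $\mathcal P(S)$.

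THEOREM 3. *Let $Q\subset\mathcal P(S)$ be nonempty and convex, let $r>0$, and let $Y=\{\mu\in\mathcal P(S)\mid d(\mu,Q)<r\}$. Then*

$$\max_{g\in X}\inf_{\mu\in Y}\int g\,d\mu=\inf_{\mu\in Y}\sup_{g\in X}\int g\,d\mu .$$

*Proof.* The function $f(g,\mu)=\int g\,d\mu$ is a nonnegative Sion function. The set $Y$ is separable, metrizable and, by Lemma 2(d), convexly complete. We verify (E), with $Z=Y$, for an arbitrary sequence $(g_n)$ in $X$.

By the compactness theorem for $\Gamma$-convergence [4, Chapter 8], there are a subsequence $(g_{n_k})$ and a lower semicontinuous $g:S\to[0,1]$ with two properties. First, $g\le\liminf_kg_{n_k}$. Second, each $s\in S$ is the limit of points $s_k$ with $g_{n_k}(s_k)\to g(s)$. The first property and Fatou's lemma give $g\in X$.

Let $\mu\in Y$, let $V$ be an open neighbourhood of $\mu$, and let $\varepsilon>0$. By the law of large numbers, $V$ contains an empirical measure $\nu$ with $f(g,\nu)\le f(g,\mu)+\varepsilon$. Moving each atom $s$ of $\nu$ to $s_k$ gives finitely supported measures $\nu_k\to\nu$ with $f(g_{n_k},\nu_k)\to f(g,\nu)$. Eventually $\nu_k\in V$, so

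$$\liminf_n\ \inf_Vf(g_n,\cdot)\le f(g,\mu)+\varepsilon .$$

Hence $e(\mu)\le f(g,\mu)$, and Theorem 1 applies. ∎

Here $X$ need not be compact, or convexly compact, in any topology that makes $f$ upper semicontinuous in $g$. Take $S=\mathbf R$, let $\Lambda$ consist of one normal law, and let $\alpha=1/2$ and $Q=\{\delta_0\}$. For small $\varepsilon>0$, all the measures $\mu_s=(1-\varepsilon)\delta_0+\varepsilon\delta_s$ lie in $Y$. The convex sets $\{g\in X\mid f(g,\mu_s)\ge1\}$, $s\in\mathbf R$, have the finite intersection property but no common point. The set $Y$ is not relatively compact either, since the $\mu_s$ are not tight.

**V. Limits of the hypotheses.**

EXAMPLE 1. *Complete metrizability cannot replace convex completeness in Theorem 1, and the sequential form of* (E) *cannot replace* (W) *in Theorem 2.*

In §IV take $S=[0,1]$, let $\Lambda$ consist of Lebesgue measure $\lambda$, and let $\alpha=1/2$. Now let $Y$ be the convex set of singular probability measures. A measure $\mu$ is singular exactly when, for each $n$, some open set $O$ has $\lambda(O)<1/n$ and $\mu(O)>1-1/n$. So $Y$ is a $G_\delta$ in $\mathcal P(S)$, hence Polish.

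The verification of (E) for sequences is unchanged, because $Y$ contains all finitely supported measures. Dirac measures show that $v_*\le1/2$. But every $\mu\in Y$ is carried by an open set of Lebesgue measure at most $1/2$, so $v^*=1$.

EXAMPLE 2. *Sequences do not suffice without a countability assumption on $Z$.*

Let $X$ be the countably compact set of countably supported points of $[0,1]^{\omega_1}$. Let $Y$ be the closed convex set of probability vectors in $\ell^1(\omega_1)$, and let $f(x,y)=\sum_\xi x_\xi y_\xi$. Then (W) holds, and so does (E) for sequences. Yet $v_*=0$ and $v^*=1$.

EXAMPLE 3. *Under the continuum hypothesis, "countably determined" cannot be weakened to "Lindelöf" in Theorem 2 or Corollary 2.*

We construct a countably compact convex $X$, a Lindelöf convex $Y$, and a separately continuous, separately affine $f$ with $v_*=0$ and $v^*=1$. The construction is a convex variant of those of Hajnal and Juhász [9], [10].

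(i) Let $I=[0,1]$ and $A=[\omega,\omega_1)$. We build a matrix $M:\omega_1\times A\to I$, with columns $c_\alpha\in I^{\omega_1}$. A *block sequence* is a sequence of probability vectors on $\omega_1$ with finite, pairwise disjoint supports. Using the continuum hypothesis, list with indices $\alpha\in A$:

- all block sequences, as $(\nu^\alpha_n)_n$;
- all nonempty basic open sets of $I^{\omega_1}$, as $B_\alpha$;
- all dense open subsets of the spaces $(I^\delta)^k$, $\omega\le\delta<\omega_1$, $k\ge1$, as $G_\alpha$.

We may arrange that the objects with index $\alpha$ involve only coordinates below $\alpha$. We also keep a growing countable family $\mathcal G$ of dense open sets. Initially it consists of the sets

$$D_{k,m}=\{(w_1,\dots,w_k)\in(I^\omega)^k\mid \min_jw_j(\xi)>1-1/m\text{ for some }\xi<\omega\}.$$

At stage $\alpha$, the entries with both indices below $\alpha$ are known. Add $G_\alpha$ to $\mathcal G$. On the earlier columns, define row $\alpha$ to be a cluster point of $(\nu_n^\alpha M)_n$. Inductively, on these columns each row $\beta\in[\omega,\alpha]$ is a cluster point of $(\nu^\beta_nM)_n$, and hence the limit of a subsequence. Choose the part $c\in I^{\alpha+1}$ of column $\alpha$ so that:

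(a) for each such $\beta$, $c(\beta)$ is a cluster value of $\langle\nu_n^\beta,c\rangle$ along that subsequence;

(b) for each $G\in\mathcal G$, say $G\subset(I^\delta)^k$, we have $c|_\delta\in G$ if $k=1$, and the section $\{w\mid(c|_\delta,w)\in G\}$ is dense if $k>1$;

(c) $c$ meets the finitely many conditions defining $B_\alpha$.

Condition (a) defines a dense $G_\delta$, because the supports are disjoint. Condition (b) defines a residual set, by the Kuratowski–Ulam theorem. So $c$ exists by Baire's theorem. Add the sections in (b) to $\mathcal G$. The cluster point property survives successor stages by (a). It survives limit stages because a basic neighbourhood involves only finitely many columns.

(ii) By (c), $C=\{c_\alpha\mid\alpha\in A\}$ is dense in $I^{\omega_1}$. By (b), if $G\subset(I^\delta)^k$ belongs to $\mathcal G$ when column $\gamma$ is chosen, then

$$(c_{\alpha_1}|_\delta,\dots,c_{\alpha_k}|_\delta)\in G\qquad\text{whenever }\gamma\le\alpha_1<\dots<\alpha_k.\tag{5}$$

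We show by induction on $k$ that $C^k$ is hereditarily Lindelöf, the case $k=0$ being trivial. Let $O$ be a union of basic open sets of $(I^{\omega_1})^k$. By the countable chain condition, countably many of them have a union $O_0$ that is dense in $O$.

The union $G$ of $O_0$ and its exterior is dense and open, depends on countably many coordinates, and satisfies $G\cap O=O_0$. Apply (5) to the intersection of the images of $G$ under all permutations of the $k$ factors. We obtain a $\gamma$ such that every tuple in $O$ of columns with distinct indices $\ge\gamma$ lies in $O_0$. The remaining tuples form countably many copies of $C^{k-1}$, which completes the induction.

Consequently $Y=\operatorname{conv}C\subset I^{\omega_1}$ is Lindelöf, being a countable union of continuous images of products of a simplex with some $C^k$.

(iii) Let $X=\{\mu M\mid\mu\text{ a probability vector on }\omega_1\}\subset I^A$, with the product topology. Given a sequence $(\mu_n)$, pass to a subsequence that converges coordinatewise to some $\mu$, and put $m=1-\sum_\xi\mu(\xi)$. A gliding hump argument gives a further subsequence and a block sequence $(\nu_n^\beta)_n$ with

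$$\|\mu_n-\mu-m\nu_n^\beta\|_1\to0.$$

Then $(\mu+m\delta_\beta)M\in X$ is a cluster point of $(\mu_nM)$. So $X$ is countably compact.

(iv) For $x=\mu M$ and $y=M\lambda$, where $\lambda$ is a finitely supported probability vector on $A$, put

$$f(x,y)=\langle x,\lambda\rangle=\langle\mu,y\rangle .$$

The two expressions show that $f$ is well defined, separately affine and separately continuous. The density of $C$ gives $\psi\equiv0$. Applying (5) to the sets $D_{k,m}$, with $\gamma=\omega$, gives $\varphi\equiv1$.
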